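# Sharp Discrepancy Between Finite- and Infinite-dimensional Discrete Random Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normalized infinitely divisible multinomial process (NIDM) has $H$ atoms and approaches a normalized random measure with independent increments (NRMI) as $H$ grows. Lijoi, Prünster and Rigon bounded the ratio of the two partition laws. Their bounds are close to one only when $H$ dominates the square of the number of clusters. We determine the total variation distance between these laws up to a factor $1+o(1)$, uniformly in $H$, as the sample size $n$ diverges. The result covers Lévy intensities with power or logarithmic behaviour at the origin and requires no closed form for the partition law. For generalized gamma and Pitman–Yor priors with discount $\sigma>0$, the critical number of atoms is $n^{3\sigma/2}$ rather than $n^{2\sigma}$, and the ratio of the partition laws has an explicit mixed log-normal limit. Among logarithmic intensities, the leading constant has a phase transition when the number of clusters grows like $\log^2 n$. A counterexample shows that the quadratic scale cannot be improved for arbitrary intensities.

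Keywords: Bayesian nonparametrics; Finite approximations; Normalized random measures; Pitman–Yor process; Random partitions.

## 1 Introduction

Priors with finitely many atoms are often used in place of nonparametric ones, because they can be stored and simulated exactly. The Dirichlet multinomial process is the classical example. The NIDM processes of Lijoi et al. (2024) play the same role for homogeneous NRMIs, as does the Pitman–Yor multinomial process of Lijoi et al. (2020) for the Pitman–Yor process. In each case one needs to know how many atoms reproduce the clustering of $n$ observations.

Let $\Pi_H$ and $\Pi_\infty$ be the partition laws of a NIDM and of its limit. For a partition with $k\le H$ blocks, Theorem 3 of Lijoi et al. (2024) gives
$$\frac{\Pi_H}{\Pi_\infty}\ \ge\ \frac{H!}{H^k(H-k)!}, \tag{1}$$
together with an upper bound, which is an integral equal to the left side of (1) divided by the right side. The right side is at most $\exp\{-k(k-1)/(2H)\}$, so for large $k$ the two bounds meet only if $H\gg k^2$.

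The other comparisons known to us concern the Dirichlet case. Ishwaran and Zarepour (2002) obtained the same ratio bounds for that prior. Nguyen et al. (2024, Theorem G.1 of the arXiv version) bounded the total variation error by a multiple of $(1+\log^2n+\log n\log H)/H$. Catalano and Lavenant (2024) bounded Wasserstein distances between the random measures themselves. Truncated series are a different kind of approximation; see Campbell et al. (2019), Arbel et al. (2019) and Ascolani (2026). We know of no improvement on the scale $k^2$ for the power-law priors that motivate NIDM processes.

Here we find the exact first-order asymptotics of the discrepancy for a broad class of intensities. The constant is obtained by projecting out the score of the latent variable of James et al. (2009), as one removes a nuisance parameter in Le Cam's theory (van der Vaart, 1998). The proofs also use the hierarchical representation of Camerlenghi et al. (2018) and Lijoi et al. (2024), Poissonization (Gnedin et al., 2007), and deletion of a size-biased block (Perman et al., 1992; Arratia et al., 2003). Mixed normal limits governed by the Sibuya distribution were found by Koriyama et al. (2022) and Koriyama (2025) for a different problem, the estimation of $\sigma$.

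Section 2 fixes notation. Section 3 treats the total variation distance and Section 4 the ratio $\Pi_H/\Pi_\infty$. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Random measures and random partitions

Let $\nu(\mathrm ds)=c\rho(s)\,\mathrm ds$ satisfy $\int\min\{1,s\}\,\nu(\mathrm ds)<\infty$ and $\nu(\mathbb R^+)=\infty$. Let $(s_i)$ be the points of a Poisson process with intensity $\nu$, and put
$$T=\sum_i s_i,\qquad \Lambda(t)=\int(1-\mathrm e^{-ts})\,\nu(\mathrm ds),\qquad \Lambda_n=\Lambda(n).$$
The NRMI places the weights $s_i/T$ at iid locations drawn from a diffuse law $P$. Ties in a sample of size $n$ define a partition $\Psi_n$ of $\{1,\dots,n\}$, with law $\Pi_\infty$ and $K_n$ blocks.

Give each jump an independent colour, uniform on $\{1,\dots,H\}$. The $H$ colour totals are iid with Laplace transform $\exp\{-\Lambda(t)/H\}$, and their normalized values are the weights of the NIDM. Hence $\Pi_H$ is the law of the partition $\Psi_n^H$ obtained by merging the blocks of $\Psi_n$ that share a colour. We study
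$$D_{n,H}=\frac12\sum_\pi|\Pi_H(\pi)-\Pi_\infty(\pi)|,$$
where $\pi$ ranges over the partitions of $\{1,\dots,n\}$. The pair $(c,\rho)$ is fixed throughout.

## 3 Discrepancy between the partition laws

### 3.1 Total variation asymptotics

Write $\chi(s)=s\rho(s)$ and $\alpha(s)=-s\chi'(s)/\chi(s)$. Any condition on $\alpha$ includes the requirement that $\chi$ be positive and continuously differentiable near zero. We assume that $\rho$ is continuous almost everywhere and that one of the following holds as $s\downarrow0$.

**(P)** $\alpha(s)\to\sigma$ for some $\sigma\in(0,1)$.

**(L)** $\chi(s)\sim\gamma\log^{\gamma-1}(1/s)$ for some $\gamma>0$. If $\gamma>2$, also $\alpha(s)\log(1/s)\to\gamma-1$.

Under (L) we set $\sigma=0$. Let $S=T^{-\sigma}$. We shall see that $K_n/\Lambda_n\to S$ in probability. Define
$$v=\begin{cases}\dfrac{\Gamma(1-\sigma)\,\Gamma(1+3\sigma)}{3\,\Gamma(1+\sigma)^2}&\text{under (P)},\\[3mm] \dfrac43&\text{under (L) with }\gamma\le2,\\[3mm] \dfrac43\Big(\dfrac{\gamma+1}{2\gamma-1}\Big)^2&\text{under (L) with }\gamma>2,\end{cases} \tag{2}$$
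and let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Under* (P) *or* (L),
$$\lim_{n\to\infty}\ \sup_{H\ge1}\left|\frac{D_{n,H}}{\mathbb E\big[2\Phi\big(\sqrt v\,(\Lambda_nS)^{3/2}/(4H)\big)-1\big]}-1\right|=0. \tag{3}$$

Because (3) controls the relative error, it is informative however small $D_{n,H}$ is.

**Corollary 1.** *Under* (P) *or* (L), *the ratio of $D_{n,H}$ to $\min\{1,\Lambda_n^{3/2}/H\}$ is bounded above and away from zero over all $n\ge2$ and $H\ge1$. If $H/\Lambda_n^{3/2}\to0$, then $D_{n,H}\to1$. If $H/\Lambda_n^{3/2}\to\infty$ as $n\to\infty$, then*
$$D_{n,H}\sim\sqrt{\frac v{8\pi}}\ \mathbb E(S^{3/2})\ \frac{\Lambda_n^{3/2}}H .$$

These estimates carry over to mixture models with any kernel. Given the partition, the distinct latent values are iid from $P$ under both priors. The joint laws of the latent values and the data are therefore at distance exactly $D_{n,H}$, and the laws of the data are at distance at most $D_{n,H}$. By the triangle inequality, the two posteriors of the latent values are at expected distance at most $2D_{n,H}$ under either model.

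**Example 1** (NGG multinomial process)**.** The normalized generalized gamma (NGG) process has $\rho(s)=s^{-1-\sigma}\mathrm e^{-\kappa s}/\Gamma(1-\sigma)$, so $\alpha(s)=\sigma+\kappa s$. For $\sigma>0$, condition (P) holds and $\Lambda_n\sim cn^\sigma/\sigma$. Thus $D_{n,H}\to0$ if and only if $H\gg n^{3\sigma/2}$. In the inverse-Gaussian case $\sigma=1/2$ we have $v=1$, and $H\gg n^{3/4}$ suffices, whereas (1) requires $H\gg n$. For $\sigma\ge2/3$, a vanishing error requires many more atoms than observations.

**Example 2** (Logarithmic intensities)**.** Let $\rho(s)=\gamma s^{-1}\log^{\gamma-1}(1/s)$ on $(0,1)$. Then $K_n/\log^\gamma n\to c$ in probability. The constant $v$ equals $4/3$ up to $\gamma=2$ and then decreases to $1/3$, which is also its limit under (P) as $\sigma\downarrow0$. The gamma intensity satisfies (L) with $\gamma=1$, so the Dirichlet multinomial process is covered as well.

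### 3.2 The Pitman–Yor multinomial process

Take the stable intensity with $\Lambda(t)=t^\sigma$, where $0<\sigma<1$, and let $\vartheta>-\sigma$. Tilting the law of the jumps by $T^{-\vartheta}/\mathbb E(T^{-\vartheta})$ turns the ranked weights $s_i/T$ into Pitman–Yor weights (Pitman and Yor, 1997). The colouring of Section 2 then gives the Pitman–Yor multinomial process. Let $S_{\sigma,\vartheta}$ have the law of $T^{-\sigma}$ under this tilt.

**Theorem 2.** *For the Pitman–Yor multinomial process and its limit,* (3) *holds with $\Lambda_nS$ replaced by $n^\sigma S_{\sigma,\vartheta}$ and with $v$ as in the first line of* (2). *In particular, if $n\to\infty$ and $H\gg n^{3\sigma/2}$,*
$$D_{n,H}\sim\sqrt{\frac v{8\pi}}\ \frac{\Gamma(\vartheta+1)\,\Gamma(\vartheta/\sigma+5/2)}{\Gamma(\vartheta/\sigma+1)\,\Gamma(\vartheta+1+3\sigma/2)}\ \frac{n^{3\sigma/2}}H .$$

### 3.3 Irregular intensities

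The growth of $\Lambda$ alone does not determine the critical scale, so some regularity of $\rho$ is necessary.

**Proposition 1.** *There is an almost everywhere continuous $\rho$ with $\Lambda(t)\sim c\log t$ such that $D_{n,H}\to1$ whenever $\Lambda_n\ll H\ll\Lambda_n^2$.*

## 4 Characterization of the ratio

We now return to the ratio in (1). Put $\varepsilon_n=\Lambda_n^{3/2}/(2H)$, where $H$ may depend on $n$.

**Theorem 3.** *Assume* (P) *or* (L), *and let $Z$ be standard normal and independent of $S$. If $\varepsilon_n\to\varepsilon\in(0,\infty)$, then*
$$\frac{\Pi_H(\Psi_n)}{\Pi_\infty(\Psi_n)}\ \xrightarrow{d}\ \exp\Big\{\varepsilon\sqrt v\,S^{3/2}Z-\tfrac12\varepsilon^2vS^3\Big\}.$$
*If $\varepsilon_n\to0$, then*
$$\frac1{\varepsilon_n}\Big\{\frac{\Pi_H(\Psi_n)}{\Pi_\infty(\Psi_n)}-1\Big\}\ \xrightarrow{d}\ \sqrt v\,S^{3/2}Z.$$

In the range $\Lambda_n^{3/2}\ll H\ll\Lambda_n^2$, the ratio therefore tends to one in probability, while the bounds of Lijoi et al. (2024) tend to zero and infinity.

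To explain (2), we introduce a rescaled block size $y_n(m)$, a probability measure $g$ on a space $\mathbb Y$, and two functions $f,\xi\in L^2(g)$. Under (P), with $(a)_m$ the rising factorial and $*$ denoting convolution, set
$$\mathbb Y=\{1,2,\dots\},\quad y_n(m)=m,\quad g(m)=\frac{\sigma(1-\sigma)_{m-1}}{m!},\quad f=\frac{g*g}{g}-2,\quad \xi=1.$$
Under (L), set
$$\mathbb Y=(0,1),\quad y_n(m)=\frac{\log m}{\log n},\quad g(\mathrm dy)=\gamma(1-y)^{\gamma-1}\mathrm dy,\quad f(y)=-2(1-y)^\gamma,$$
with $\xi(y)=(\gamma-1)/\{\gamma(1-y)\}$ if $\gamma>2$ and $\xi=0$ otherwise. Norms and inner products refer to $L^2(g)$.

The measure $g$ is the limiting law of a block size, and $f$ is the score produced by merging blocks. The function $\xi$ is the score of the latent variable. It is set to zero when the partition determines that variable accurately enough. Only the component $f^\perp$ of $f$ orthogonal to $\xi$ can be detected from the partition, and we show in Section A.2 that
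$$v=\|f^\perp\|^2. \tag{4}$$

## 5 Discussion

For the intensities considered here, Theorems 1 and 3 replace the bounds of Lijoi et al. (2024) by exact asymptotics. They also show that agreement in the number of clusters is a weak criterion for choosing $H$. The fraction of clusters lost by merging is negligible once $H\gg\Lambda_n$, yet the partition laws are asymptotically singular as long as $H\ll\Lambda_n^{3/2}$.

Our results describe typical partitions, whereas (1) holds for every partition and every $\rho$. We give no rate for the convergence in (3), and the boundary $\sigma=1$, at which $v$ diverges, is not covered. For a given smooth mixture kernel, the distance between the laws of the data may be smaller than $D_{n,H}$.

# APPENDIX

## A Proofs and auxiliary results

The letter $C$ denotes constants that do not depend on $n$, $t$ or $H$. Except in Section A.9, we assume (P) or (L). We use the Mecke formula and its iterates (Last and Penrose, 2017, Chapter 4): a Poisson process $\omega$ with intensity $\nu$ satisfies $\mathbb E\sum_{s\in\omega}F(s,\omega)=\int\mathbb EF(s,\omega+\delta_s)\,\nu(\mathrm ds)$ for $F\ge0$.

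### A.1 Poisson embedding and likelihood ratios

Given the jumps, let jump $i$ generate an independent Poisson process of rate $s_i$. Let $N(t)$ count all arrivals up to time $t$, numbered in order of occurrence. Let $\Psi(t)$ and $\Psi^H(t)$ group these arrivals by jump and by colour, respectively.

If $U$ is the $n$th arrival time, we may take $\Psi_n=\Psi(U)$ and $\Psi_n^H=\Psi^H(U)$. The variable $TU$ has the gamma$(n,1)$ law and is independent of $(T,\Psi_n,\Psi_n^H)$. Moreover, $N(t)/t\to T$ and $n/U\to T$ almost surely.

Write $\mathrm{Po}(m;x)=\mathrm e^{-x}x^m/m!$. The numbers of blocks of $\Psi(t)$ of sizes $m=1,2,\dots$ are independent Poisson variables with means $\lambda_m(t)=\int\mathrm{Po}(m;ts)\,\nu(\mathrm ds)$. These means sum to $\Lambda(t)$, and we put $g_t(m)=\lambda_m(t)/\Lambda(t)$. With $\Gamma_m$ a gamma$(m,1)$ variable,
$$m\lambda_m(t)=c\,\mathbb E\chi(\Gamma_m/t),\qquad t\Lambda'=\lambda_1,\qquad t\lambda_m'=m\lambda_m-(m+1)\lambda_{m+1}. \tag{5}$$

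Let $\pi$ have block sizes $n_1,\dots,n_k$ summing to $n$. By the Mecke formula, the arrival times in $[0,t]$ and $\Psi(t)$ have joint density $\mathrm e^{-\Lambda(t)}\prod_jn_j!\,t^{-n_j}\lambda_{n_j}(t)$ at $\pi$. Hence $(U,\Psi_n)$ has density $np(u,\pi)$ with respect to $\mathrm du/u$, where
$$p(u,\pi)=\mathbb P(\Psi(u)=\pi)=\frac{\mathrm e^{-\Lambda(u)}}{n!}\prod_jn_j!\,\lambda_{n_j}(u). \tag{6}$$

A refinement of $\pi$ with $l$ blocks is merged into $\pi$ with probability $H(H-1)\cdots(H-k+1)/H^l$. Summing over refinements shows that the corresponding densities for $\Psi^H$ are those above multiplied by
$$L(t,\pi)=\prod_{i=0}^{k-1}\Big(1-\frac iH\Big)_+\ \prod_{j=1}^kr_t(n_j),\qquad r_t(m)=\sum_{\ell\ge1}\Big(\frac{\Lambda(t)}H\Big)^{\ell-1}\frac{g_t^{*\ell}(m)}{\ell!\,g_t(m)}. \tag{7}$$
This is a form of Theorem 2 of Lijoi et al. (2024).

Write $L_t=L(t,\Psi(t))$ and $L_U=L(U,\Psi_n)$. The likelihood ratio of a statistic is the conditional expectation of the full likelihood ratio. Therefore
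$$\frac{\Pi_H(\Psi_n)}{\Pi_\infty(\Psi_n)}=\mathbb E(L_U\mid\Psi_n),\qquad \mathbb E(L_U\mid U)=1,\qquad L_U=\mathbb E(L_t\mid U,\Psi_n)\ \text{ on }\{U\le t\}. \tag{8}$$
Among $k$ blocks, some colour is repeated with probability at most $k(k-1)/(2H)$. Thus, for $F\ge0$,
$$\mathbb E|L_t-1|\le\Lambda(t)^2/H,\qquad \mathbb E\big[F(U)|L_U-1|\big]\le\mathbb E\big[F(U)K_n^2\big]/H. \tag{9}$$

### A.2 Block-size intensities

Let $\mathcal D$ consist of the rational linear combinations of the constant $1$ and the indicators $\mathbf 1\{\cdot\le y\}$, with $y\in\mathbb Y$ rational. This set is countable and dense in $L^2(g)$. For $\varphi\in\mathcal D$ put $\varphi_n=\varphi\circ y_n$ and $\mu_n^\varphi(t)=\sum_m\lambda_m(t)\varphi_n(m)$. With $\delta$ as in the next lemma, define
$$b_t(m)=\frac{g_t^{*2}(m)}{g_t(m)}\,\mathbf 1\{m\le\delta t\},\qquad f_t=b_t-2 .$$

**Lemma 1.** *There is $\delta>0$ such that the following hold, with $t$ large in* (a) *and* (b).

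(a) *$g_t^{*\ell}(m)\le C^{\ell-1}g_t(m)$ for $m\le\delta t$ and $\ell\ge1$.*

(b) *$\sum_m\lambda_m(t)\min\{1,m/(\delta t)\}\le C$, and $\sum_{m>\delta t}g_t^{*\ell}(m)\le C\ell/\Lambda(t)$.*

(c) *Under* (P), *$\Lambda$ is regularly varying with index $\sigma$ and $\lambda_1\sim\sigma\Lambda$. Under* (L), *$\Lambda(t)\sim c\log^\gamma t$ and $\lambda_1(t)\sim c\gamma\log^{\gamma-1}t$.*

(d) *Let $n\to\infty$ with $t/n$ in a compact subset of $(0,\infty)$. If $m\sim g_t$, then $(y_n(m),f_t(m))$ converges in law to $(y,f(y))$, where $y\sim g$. For $\varphi\in\mathcal D$, the ratio $(\mu_n^\varphi)'(t)/\Lambda'(t)$ stays bounded, and it tends to $\langle\varphi,\xi\rangle$ if $\xi\ne0$.*

*Proof.* The function $\chi$ is regularly varying at zero with index $-\sigma$. Fix $0<\zeta<(1-\sigma)/2$. Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give $s_0$ such that
$$\chi(s')/\chi(s)\le2(s'/s)^{-\sigma}\max\{s'/s,\,s/s'\}^\zeta\qquad(s,s'\le s_0). \tag{10}$$
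Take $\delta=s_0/4$ and $m\le\delta t$. Since $\mathrm{Po}(m;x)\le2^m\mathrm e^{-x/2}$, jumps above $s_0$ contribute at most $Ct\,\mathrm e^{-ts_0/4}$ to $m\lambda_m(t)$. This is negligible compared with $\chi(m/t)\ge1/(Ct)$.

We have $\sup_m\mathbb E(\Gamma_m/m)^p<\infty$ for $p>-1$, and $\inf_m\mathbb P(1/4\le\Gamma_m/m\le4)>0$. Hence (5) and (10) give $m\lambda_m(t)\asymp\chi(m/t)$, uniformly in $m\le\delta t$. It follows that $g_t(m')\le Cg_t(m)$ for $m/2\le m'\le m$, and so
$$g_t^{*2}(m)\le2\sum_{i\le m/2}g_t(i)g_t(m-i)\le Cg_t(m).$$
Induction on $\ell$ proves (a).

By Jensen's inequality, the first sum in (b) is at most $\int\min\{1,s/\delta\}\,\nu(\mathrm ds)$. The second bound follows because $m\mapsto\min\{1,m/(\delta t)\}$ is subadditive.

For the derivative in (d) it suffices to treat $\varphi=\mathbf 1\{\cdot\le y\}$, since $\langle1,\xi\rangle=1$ when $\xi\neq0$. By (5),
$$\frac{(\mu_n^\varphi)'(t)}{\Lambda'(t)}=1-\frac{(M+1)\lambda_{M+1}(t)}{\lambda_1(t)}, \tag{11}$$
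where $M=y$ under (P) and $M=\lfloor n^y\rfloor$ under (L).

Assume (P). Dominated convergence gives $m\lambda_m(t)\sim c\chi(1/t)\Gamma(m-\sigma)/\Gamma(m)$ for fixed $m$. Thus $\lambda_1=t\Lambda'$ is regularly varying with index $\sigma$, and Karamata's theorem gives $\Lambda\sim\lambda_1/\sigma$. Consequently $g_t\to g$ and $f_t\to f$ pointwise. Since $mg(m)-(m+1)g(m+1)=\sigma g(m)$, the ratio (11) tends to $\sum_{m\le y}g(m)=\langle\varphi,\xi\rangle$.

Assume (L). The same domination gives $m\lambda_m(t)\sim c\gamma\log^{\gamma-1}(t/m)$, uniformly in $m\le t^y$, for each $y<1$. This proves (c) and $\sum_{m\le t^y}g_t(m)\to1-(1-y)^\gamma$. It also shows that (11) tends to $1-(1-y)^{\gamma-1}$, which equals $\langle\varphi,\xi\rangle$ if $\gamma>2$.

Finally, let $\log m/\log t\to y\in(0,1)$. For $i\le m/\log t$, the ratio $g_t(m-i)/g_t(m)$ tends to one uniformly, and these $i$ have $g_t$-mass $1-(1-y)^\gamma+o(1)$. For the remaining $i\le m/2$, the ratio is bounded and the mass is $o(1)$. So $b_t(m)\to2-2(1-y)^\gamma$, which completes (d). ∎

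We now verify (4). Under (P), $g$ has generating function $1-(1-z)^\sigma$. Hence $g(m)=-(-\sigma)_m/m!$ and $g(m)f(m)=(-2\sigma)_m/m!$. Gauss's summation theorem yields
$$\|f\|^2=1-{}_2F_1(-2\sigma,-2\sigma;-\sigma;1)=1-\frac{\Gamma(-\sigma)\Gamma(3\sigma)}{\Gamma(\sigma)^2}=1+v,$$
while $\langle f,1\rangle=-1$. Under (L), $\|f\|^2=4/3$, and for $\gamma>2$,
$$\langle f,\xi\rangle=-\frac{2(\gamma-1)}{2\gamma-1},\qquad\|\xi\|^2=\frac{(\gamma-1)^2}{\gamma(\gamma-2)},\qquad\|f^\perp\|^2=\frac43-\frac{4\gamma(\gamma-2)}{(2\gamma-1)^2}=v .$$

### A.3 Expansion at a fixed time

For a bounded function $\phi$ on the positive integers, put
$$G(t,\pi;\phi)=\Lambda(t)^{-1/2}\Big\{\sum_j\phi(n_j)-\sum_m\lambda_m(t)\phi(m)\Big\}.$$
Define $\bar L$ as in (7), with $r_t$ replaced by $\bar r_t$, where $\bar r_t(m)=r_t(m)$ for $m\le\delta t$ and $\bar r_t(m)=1$ otherwise.

The difference $L-\bar L\ge0$ collects the refinements in which some block larger than $\delta t$ arises from a merger. On this event, the sum of $\min\{1,n_j/(\delta t)\}$ over the blocks that share their colour with another block is at least one. Given the time $t$ and the unmerged block sizes $n_1,\dots,n_k$, the event therefore has probability at most
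$$\frac{k-1}H\sum_j\min\{1,n_j/(\delta t)\}. \tag{12}$$

**Lemma 2.** *Let $\varepsilon(t)=\Lambda(t)^{3/2}/(2H)$ and fix $A<\infty$. There are $C$ and $t_*$, depending on $A$, such that*
$$\mathbb E(L_t-\bar L_t)\le C\Lambda(t)/H,\qquad \mathbb E(\bar L_t-1)^2\le C\varepsilon(t)^2$$
*whenever $t\ge t_*$ and $\varepsilon(t)\le A$. Moreover, as $t\to\infty$ with $\varepsilon(t)\le A$,*
$$\log\bar L_t=\varepsilon(t)\,G(t,\Psi(t);f_t)-\tfrac12\varepsilon(t)^2\|f\|^2+o_P(\varepsilon(t)).$$

*Proof.* The first bound follows from (12), the Mecke formula and Lemma 1(b).

Omit the argument $t$ from $\Lambda$ and $\varepsilon$, and let $a=\Lambda/H=2\varepsilon/\sqrt\Lambda$, which tends to zero. Let $K$ be the number of blocks of $\Psi(t)$, and set
$$B=\sum_jb_t(n_j),\qquad X=\frac{B-2K+\Lambda}{\sqrt\Lambda},\qquad Y=\frac{K-\Lambda}{\sqrt\Lambda}.$$
By Lemma 1(b), $\mathbb EB=\Lambda+O(1)$, so $X=G(t,\Psi(t);f_t)+O(\Lambda^{-1/2})$. Direct expansion gives
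$$-\frac{K(K-1)}{2H}+\frac{aB}2=\varepsilon X+\frac{K-\Lambda Y^2}{2H}. \tag{13}$$
By Lemma 1(a), uniformly in $m$,
$$\log\bar r_t(m)=\frac a2b_t(m)+a^2d_t(m)+O(a^3),\qquad d_t(m)=\frac{g_t^{*3}(m)}{6g_t(m)}\mathbf 1\{m\le\delta t\}-\frac{b_t(m)^2}8, \tag{14}$$
with $b_t$ and $d_t$ bounded.

Since $\Lambda a^2=4\varepsilon^2$, equations (13) and (14) give $\log\bar L_t\le\varepsilon(|X|+CK/\Lambda)$. On $\{K\le2\Lambda\}$, the inequality $\log(1-x)\ge-x-x^2$ for $0\le x\le1/2$ gives $\log\bar L_t\ge-\varepsilon(|X|+Y^2+C)$. On $\{K>2\Lambda\}$ we use $1-\bar L_t\le K^2/(2H)\le\varepsilon K^2$.

The Poisson moment generating function shows that $|X|$ and $K/\Lambda$ have bounded exponential moments of every fixed order. Also $\mathbb EY^4$ and $\mathbb E(K^4;K>2\Lambda)$ are bounded. This proves the second bound.

For the expansion, note that
$$\sum_{i<K}\log(1-i/H)=-\frac{K(K-1)}{2H}-\frac{\Lambda a^2}6+o_P(\varepsilon^2).$$
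Lemma 1(b,d) gives $\sum_m g_tb_t\to1$ and hence $\sum_m g_tb_t^2\to\|f\|^2$. By Chebyshev's inequality, $\Lambda^{-1}\sum_jd_t(n_j)\to1/6-\|f\|^2/8$ in probability. Combining these facts with (13) and (14),
$$\log\bar L_t=\varepsilon X-\Lambda a^2\|f\|^2/8+O_P(a)+o_P(\varepsilon^2),$$
which is the claim. ∎

### A.4 Passage to a fixed sample size

Set
$$V=\frac{\Lambda(U)}{\Lambda_n},\qquad Z_n=G(U,\Psi_n;f_U),\qquad G_n(\varphi)=G(U,\Psi_n;\varphi_n),\qquad \Xi_n=\frac{L_U-1}{\varepsilon_n}.$$
By regular variation, $V\to S$ almost surely. Let $\mathbb G$ be a centred Gaussian process on $L^2(g)$ with covariance $\langle\cdot,\cdot\rangle$, independent of $S$. Define $\mathcal E_\varepsilon(z,w)=(\mathrm e^{\varepsilon z-\varepsilon^2w/2}-1)/\varepsilon$, extended continuously by $\mathcal E_0(z,w)=z$.

**Lemma 3.** (a) *$V$ and $K_n/\Lambda_n$ have moments of every positive order that are bounded in $n$.*

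(b) *$(V,Z_n,(G_n(\varphi))_{\varphi\in\mathcal D})$ converges in law to $(S,\mathbb G(f),(\mathbb G(\varphi))_{\varphi\in\mathcal D})$. In particular, $K_n=\Lambda(U)+O_P(\sqrt{\Lambda_n})$.*

(c) *If $\varepsilon_n$ is bounded, then $\Xi_n=\mathcal E_{\varepsilon_n}(V^{3/2}Z_n,V^3\|f\|^2)+o_P(1)$.*

*Proof.* We have
$$\mathbb P(U>t)\le\mathrm e\,\mathbb E\,\mathrm e^{-N(t)/n}\le\exp\{1-\Lambda(t/(2n))\},$$
so $\Lambda(U/(2n))$ has uniformly exponential tails. Lemma 1(c) and the concavity of $\Lambda$ give $\Lambda(xn)/\Lambda_n\le C\{1+\Lambda(x/2)\}^C$ for all $x>0$ and $n\ge2$. This proves (a) for $V$. For $K_n$, the Chernoff bound for a Poisson variable gives
$$\mathbb P(K_n>2x\Lambda_n)\le\mathbb P(V>x)+\mathrm e^{-x\Lambda_n/3}.$$

We next remove a size-biased block. For $x>0$ put $u=n/x$ and $m=n-N(u)$. Let $\Psi(u)\oplus m$ denote the block sizes of $\Psi(u)$ together with one extra block of size $m$. Let $F\ge0$ depend on a partition only through its block sizes. By (6),
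$$\mathbb EF(U,\Psi_n)=\int_0^\infty\mathbb E\big[N(u)\mathbf 1\{N(u)=n\}F(u,\Psi(u))\big]\frac{\mathrm du}u=\int_0^\infty\mathbb E\big[w_n(x)F(u,\Psi(u)\oplus m)\big]\frac{\mathrm dx}x,$$
where $w_n(x)=m\lambda_m(u)\mathbf 1\{m\ge1\}$. The second equality is the Mecke formula, applied after writing the factor $N(u)$ as the sum of the block sizes.

Let $w(x)=c\chi(x-T)\mathbf 1\{x>T\}$. Since $m/u\to x-T$ almost surely and $\chi$ is continuous almost everywhere, (5) and Fatou's lemma give
$$\liminf_nw_n\ge w\qquad(\mathrm dx/x)\otimes\mathbb P\text{-almost everywhere}. \tag{15}$$
Each $w_n$ has integral one. So does $w$, because $\mathbb E\int s(T+s)^{-1}\nu(\mathrm ds)=\mathbb E\sum_is_i/T=1$. Dominated convergence applied to $(w-w_n)_+$ now gives $w_n\to w$ in $L^1$.

Let $\mathbb Q$ be the probability measure with density $w$ with respect to $(\mathrm dx/x)\otimes\mathbb P$. We have proved the following transfer principle.

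> The joint law of $U$ and the block sizes of $\Psi_n$ is within $o(1)$ in total variation of the $\mathbb Q$-law of $(u,\Psi(u)\oplus m)$.

Since $n/U\to T$, the $\mathbb Q$-law of $x$ is the $\mathbb P$-law of $T$. Since $w$ does not depend on $n$, convergence in $\mathbb P$-probability for each fixed $x$ implies convergence in $\mathbb Q$-probability.

To prove (b), fix $x$. The variables $G(u,\Psi(u);f_u)$ and $G(u,\Psi(u);\varphi_n)$ are centred Poisson linear statistics. Their covariances converge by Lemma 1(a,d), and their higher cumulants are $O(\Lambda_n^{-1/2})$. They therefore converge jointly to $\mathbb G(f)$ and $\mathbb G(\varphi)$.

Deleting the finitely many jumps above any $\eta>0$ changes these statistics by $o_P(1)$. They are thus asymptotically independent of $\sum_i s_i\mathbf 1\{s_i>\eta\}$ and, letting $\eta\downarrow0$, of $T$. By $L^1$ approximation, their limit law is unchanged when $\mathbb P$ is weighted by an integrable function of $T$, such as $w(x)$ for almost every $x$. The extra block changes them by $O(\Lambda_n^{-1/2})$, and $\Lambda(u)/\Lambda_n\to x^{-\sigma}$. Integrating over $x$ and applying the transfer principle proves (b).

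For (c), the extra block changes $\log\bar L$ by $O_P(\Lambda_n/H)=o_P(\varepsilon_n)$. Lemma 2 and the transfer principle then give (c) with $\bar L_U$ in place of $L_U$. By (12) and (a), for every $\eta>0$,
$$\mathbb E(L_U-\bar L_U;\,U\ge\eta n)\le\frac{\mathbb EK_n}{\delta\eta H}=o(\varepsilon_n).$$
Hence $L_U-\bar L_U=o_P(\varepsilon_n)$. ∎

### A.5 Uniform integrability

**Lemma 4.** *If $\varepsilon_n$ is bounded and $q>-1$, then $V^q\Xi_n$ is uniformly integrable as $n\to\infty$.*

*Proof.* For $j\in\mathbb Z$, define $t_j$ by $\Lambda(t_j)=2^j\Lambda_n$, so that $\varepsilon(t_j)=2^{3j/2}\varepsilon_n$. Let $E_j=\{2^{j-1}<V\le2^j\}$ and $e_j=\mathbb E(|\Xi_n|;E_j)$.

For fixed $j$, Lemma 2 writes $(L_{t_j}-1)/\varepsilon_n$ as the sum of a term bounded in $L^2$ and a term vanishing in $L^1$. By (8), $V^q\Xi_n\mathbf 1_{E_j}$ is then uniformly integrable. It remains to show that
$$\lim_{J\to\infty}\limsup_n\sum_{|j|>J}2^{qj}e_j=0 .$$

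For $j<0$ we have $e_j\le\mathbb E|L_{t_j}-1|/\varepsilon_n\le C2^{3j/2}$. This follows from Lemma 2 if $t_j\ge t_*$, and from (9) otherwise. These bounds are summable against $2^{qj}$.

Let $j_n=\lfloor\log_2\Lambda_n/(4q+4)\rfloor$. For $0\le j\le j_n$,
$$e_j\le C2^{3j/2}\,\mathbb P(E_j)^{1/2}+C2^j\Lambda_n^{-1/2}.$$
If $\varepsilon(t_j)\le1$, this follows from (8), Lemma 2 and the Cauchy–Schwarz inequality. Otherwise it follows from $\mathbb E(|L_U-1|;E_j)\le2\mathbb P(E_j)$. After multiplication by $2^{qj}$, the first terms have uniformly small tails by Lemma 3(a), and the second terms sum to $O(\Lambda_n^{-1/4})$.

Finally, by (9),
$$\sum_{j>j_n}2^{qj}e_j\le C\Lambda_n^{1/2}\,\mathbb E\big[V^q(K_n/\Lambda_n)^2;\,V>2^{j_n}\big].$$
This tends to zero by Lemma 3(a), because $2^{j_n}$ grows like a positive power of $\Lambda_n$. ∎

### A.6 The latent variable

The next lemma identifies fluctuations that can be read from the partition alone.

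**Lemma 5.** *For each $\varphi\in\mathcal D$ there is a function $\hat G_n(\varphi)$ of $\Psi_n$ such that*
$$\hat G_n(\varphi)=G_n(\varphi)-\langle\varphi,\xi\rangle\,G_n(1)+o_P(1).$$

*Proof.* Take $\hat G_n(\varphi)=K_n^{-1/2}\{\sum_j\varphi_n(n_j)-\mu_n^\varphi(\hat u)\}$, where $\hat u$ is chosen as follows.

If $\xi\ne0$, let $\hat u=\Lambda^{-1}(K_n)$. In this case $\sqrt{\Lambda_n}=o(\lambda_1(n))$, so Lemmas 1(c) and 3(b) give $\hat u/U\to1$ in probability. By Lemma 1(d),
$$\mu_n^\varphi(\hat u)-\mu_n^\varphi(U)=\{\langle\varphi,\xi\rangle+o_P(1)\}\{K_n-\Lambda(U)\},$$
and the claim follows.

If $\gamma<2$, let $\hat u=n$. Then $\mu_n^\varphi(\hat u)-\mu_n^\varphi(U)=O_P(\lambda_1(n))=o_P(\sqrt{\Lambda_n})$.

If $\gamma=2$, then $\lambda_1(n)\asymp\sqrt{\Lambda_n}$, so any $\hat u$ with $\hat u/U\to1$ in probability will do. To construct one, let $R(x)=\#\{i:s_i>\mathrm e^{-x}\}$, and let $\bar R$ be its mean, so that $\bar R'(x)\sim2cx$. We claim that, in probability as $M\to\infty$,
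$$\frac1{\log M}\int_1^M\{R(x-\log T)-\bar R(x)\}\frac{\mathrm dx}{x^2}\to-2c\log T .$$
Indeed, $x^{-1}\{\bar R(x-\log T)-\bar R(x)\}\to-2c\log T$. The centred integral $\int_1^M(R-\bar R)(x)\,x^{-2}\mathrm dx$ has variance $O(\log M)$. Shifting the argument of $R-\bar R$ changes this integral by $O_P(1)$, uniformly over bounded shifts, because $\mathbb E|R(x)-\bar R(x)|=O(x)$ and the weight changes by $O(x^{-3})$. This proves the claim.

Now $R(x-\log T)$ is the number of weights $s_i/T$ above $\mathrm e^{-x}$, and the ranked weights are the limits of the ranked block frequencies of $\Psi_n$. Hence $T$ is measurable with respect to $(\Psi_n)_{n\ge1}$. By martingale convergence, $\hat T_n=-\log\mathbb E(\mathrm e^{-T}\mid\Psi_n)\to T$ almost surely. Take $\hat u=n/\hat T_n$. ∎

The remaining direction is handled by a small change of $U$.

**Lemma 6.** *Suppose $\xi\ne0$. For $z\in\mathbb R$, let $h=z\sqrt{\Lambda_n}/\lambda_1(n)$ and $R_n(z)=p(U\mathrm e^h,\Psi_n)/p(U,\Psi_n)$. Then $\mathbb E(R_n(z)\mid\Psi_n)=1$. Moreover, for each $\eta>0$,*
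$$\lim_{\mathcal D\ni\varphi\to\xi}\ \limsup_n\ \mathbb P\Big(\sqrt{R_n(z)}<\exp\big\{\tfrac12z\sqrt V\,G_n(\varphi)-\tfrac14z^2V\|\varphi\|^2\big\}-\eta\Big)=0 .$$

*Proof.* The first statement follows from (6) and the scale invariance of $\mathrm du/u$.

For the second, we use the transfer principle and its notation. Note that $h\to0$. At $(u,\Psi(u)\oplus m)$, the ratio equals $R\cdot\lambda_m(u\mathrm e^h)/\lambda_m(u)$. Here $R$ is the likelihood ratio of independent Poisson block counts with means $\lambda_l(u\mathrm e^h)$ against means $\lambda_l(u)$, $l\ge1$.

The proof of (15) also gives $\liminf_n m\lambda_m(u\mathrm e^h)\ge w$. Since $m\lambda_m(u)\to w>0$ in $\mathbb Q$-probability, the factor $\lambda_m(u\mathrm e^h)/\lambda_m(u)$ is at least $1-o(1)$ in $\mathbb Q$-probability.

Fix $x$, and write $\Lambda=\Lambda(u)$ and $z'=zx^{-\sigma/2}$. Let $R^\varphi$ be the likelihood ratio for the means $\lambda_l(u)\exp\{z'\varphi_n(l)/\sqrt\Lambda\}$. Then
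$$\log R^\varphi=z'G(u,\Psi(u);\varphi_n)-z'^2\|\varphi\|^2/2+o(1).$$
As $\mathbb Q$ has a fixed density, it suffices to prove
$$\limsup_n\ \mathbb E\big(\sqrt R-\sqrt{R^\varphi}\big)^2\le z'^2\|\xi-\varphi\|^2/4. \tag{16}$$

Product Poisson laws with means $(a_l)$ and $(a_l')$ have squared Hellinger distance $2-2\exp\{-\frac12\sum_l(\sqrt{a_l}-\sqrt{a_l'})^2\}$, which is at most $\sum_l(\sqrt{a_l}-\sqrt{a_l'})^2$. Also $\lambda_l(u\mathrm e^h)=c\int\mathrm{Po}(l;us)\chi(s\mathrm e^{-h})\,\mathrm ds/s$. By the reverse triangle inequality in $L^2$, the expectation in (16) is at most
$$c\sum_{l\ge1}\int\mathrm{Po}(l;us)\Big\{\sqrt{\chi(s\mathrm e^{-h})}-\mathrm e^{z'\varphi_n(l)/(2\sqrt\Lambda)}\sqrt{\chi(s)}\Big\}^2\frac{\mathrm ds}s .$$

Fix a small $s_1\in(0,1)$. The part $s>s_1$ tends to zero, by continuity of dilations in $L^2(\mathrm ds/s)$. For $s\le s_1$ we have $\chi(s\mathrm e^{-h})=\chi(s)\mathrm e^{h\alpha(s')}$ for some $s'$ between $s$ and $s\mathrm e^{-h}$. This part is therefore at most
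$$\frac{1+o(1)}4\ \mathbb E_*\Big[\big\{h\sqrt\Lambda\,\alpha(s')-z'\varphi_n(l)\big\}^2;\ s\le s_1\Big], \tag{17}$$
where $\mathbb E_*$ refers to the probability law $\mathrm{Po}(l;us)\nu(\mathrm ds)/\Lambda$ of the pair $(s,l)$, $l\ge1$. Under this law, $l\sim g_u$ and $s\to0$ in probability. Furthermore, $h\sqrt\Lambda=(z'+o(1))\Lambda_n/\lambda_1(n)$.

Under (P), $h\sqrt\Lambda\,\alpha(s')\to z'$ boundedly in probability, and (16) follows.

Under (L), the event $\{us<1\}$ has probability $O(\chi(1/u)/\Lambda)=o(1)$, and on its complement $\log(us/l)$ is tight. Hence $\log(1/s)/\log n=1-y_n(l)+o_P(1)$, so $(h\sqrt\Lambda\,\alpha(s'),\varphi_n(l))$ converges in law to $(z'\xi(y),\varphi(y))$. We also have $|h\sqrt\Lambda\,\alpha(s')|\le C\log n/\log(1/s)$. For $2<p<\gamma$, the $p$th moment of this bound on $\{s\le s_1\}$ is at most
$$C+C(\log n)^{p-\gamma}\int_0^{\log u}r^{\gamma-1-p}\,\mathrm dr=O(1).$$
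So (17) converges to the right side of (16). ∎

### A.7 Proof of Theorem 3

Let $\varepsilon_n\to\varepsilon\in[0,\infty)$ and $q>-1$, and put $W_n=\mathbb E(V^q\Xi_n\mid\Psi_n)$. By Lemma 4, $W_n$ is uniformly integrable. We prove that
$$W_n\ \xrightarrow{d}\ S^q\,\mathcal E_\varepsilon\big(S^{3/2}\,\mathbb G(f^\perp),\,vS^3\big). \tag{18}$$
In view of (4) and (8), Theorem 3 is the case $q=0$.

By tightness, every subsequence has a further subsequence along which the variables in Lemma 3(b) converge jointly with $W_n$ and, if $\xi\ne0$, with $R_n(z)$ for all rational $z$. Call the new limits $W$ and $R(z)$.

Let $\mathcal O$ be the completed $\sigma$-field generated by $W$, $S$ and $\mathbb G(\varphi-\langle\varphi,\xi\rangle1)$, $\varphi\in\mathcal D$. The map $\varphi\mapsto\varphi-\langle\varphi,\xi\rangle1$ is continuous and fixes $f^\perp$. Therefore $\mathbb G(f^\perp)$ is $\mathcal O$-measurable.

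Let $F_n$ be a fixed bounded continuous function evaluated at $W_n$, $K_n/\Lambda_n$ and finitely many $\hat G_n(\varphi)$. Since $F_n$ is a function of $\Psi_n$, we have $\mathbb E\{F_n(V^q\Xi_n-W_n)\}=0$. Passing to the limit with Lemmas 3–5 gives
$$W=S^q\,\mathbb E\big[\mathcal E_\varepsilon(S^{3/2}\,\mathbb G(f),S^3\|f\|^2)\mid\mathcal O\big]. \tag{19}$$
If $\xi=0$, then $f=f^\perp$ and (18) follows.

Suppose $\xi\ne0$. For $F_n\ge0$, the identity $\mathbb E\{F_nR_n(z)\}=\mathbb EF_n$ and Fatou's lemma yield $\mathbb E(R(z)\mid\mathcal O)\le1$. Lemma 6 gives
$$R(z)\ge\exp\{z\sqrt S\,\mathbb G(\xi)-z^2S\|\xi\|^2/2\}\quad\text{almost surely}.$$
The right side has mean one and conditional mean at most one. Its conditional mean therefore equals one, almost surely, for all rational $z$.

Since $S>0$ is $\mathcal O$-measurable, this identifies the conditional moment generating function of $\mathbb G(\xi)$. Given $\mathcal O$, the variable $\mathbb G(\xi)$ is thus centred normal with variance $\|\xi\|^2$. Now $f-f^\perp$ is a multiple of $\xi$, and integrating out $\mathbb G(\xi)$ in (19) gives (18). ∎

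### A.8 Proofs of Theorems 1 and 2 and Corollary 1

Take $q=0$ for Theorem 1. For Theorem 2, take the stable intensity and $q=\vartheta/\sigma$, so that $V^q=(TU/n)^\vartheta T^{-\vartheta}$. Because $TU$ is independent of $(T,\Psi_n,\Psi_n^H)$, weighting by $V^q$ or by $T^{-\vartheta}=S^q$ gives the same partition laws. In both cases, $\mathbb EV^q\to\mathbb ES^q$ and
$$D_{n,H}=\frac{\varepsilon_n\,\mathbb E|W_n|}{2\,\mathbb EV^q}.$$
To prove uniformity in $H$, it is enough to consider subsequences and choices $H=H_n$ for which $\varepsilon_n\to\varepsilon\in[0,\infty]$.

*The case $\varepsilon<\infty$.* For standard normal $Z$, we have $\mathbb E|\mathrm e^{\beta Z-\beta^2/2}-1|=2\{2\Phi(\beta/2)-1\}$ when $\beta\ge0$. Hence (18) and uniform integrability give
$$\frac{D_{n,H}}{\varepsilon_n}\to\frac1{\mathbb ES^q}\,\mathbb E\Big[S^q\,\frac{2\Phi(\varepsilon\sqrt v\,S^{3/2}/2)-1}\varepsilon\Big]>0,$$
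where the quotient is defined by continuity at $\varepsilon=0$. The denominator in (3), divided by $\varepsilon_n$, has the same limit. This follows by dominated convergence, since $\mathbb ES^{q+3/2}<\infty$ by Lemma 3(a).

*The case $\varepsilon=\infty$.* The denominator in (3) tends to one, so we must show that $D_{n,H}\to1$. It suffices to find a statistic that is tight at $\Psi_n$ and diverges in probability at $\Psi_n^H$. Both properties are preserved by the integrable tilt $T^{-\vartheta}$, so we may take $q=0$.

Write $K=K_n$ and $a=K/H$, and let $K^H$ be the number of blocks of $\Psi_n^H$. For all $k\ge0$ and $H\ge1$,
$$|H(1-1/H)^k-H\mathrm e^{-k/H}|\le1 .$$
Changing the colour of one block changes $K^H$ by at most one, so the Efron–Stein inequality bounds its conditional variance by $K$. Therefore
$$K-K^H=H(a-1+\mathrm e^{-a})+O_P(\sqrt{\Lambda_n}),\qquad H(a-1+\mathrm e^{-a})\ge\tfrac13K\min\{a,1\}. \tag{20}$$
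Since $\varepsilon_n\to\infty$, the quantity $Ka=Ha^2$ dominates $\sqrt{\Lambda_n}$ in probability. Passing to a subsequence, assume that $\Lambda_n^2/\{H\lambda_1(n)\}$ either diverges or stays bounded.

Suppose (L) holds, and either $\gamma\le2$ or this ratio diverges. Then $K-\Lambda_n=O_P(\sqrt{\Lambda_n}+\lambda_1(n))$, whereas (20) shows that $K-K^H$ is of larger order. The number of blocks therefore separates the two laws. If (P) holds and the ratio diverges, then $K^H\le H=o(\Lambda_n)$, and it separates them again.

In the remaining case, $\xi\ne0$ and the ratio is bounded. Then $a=O_P(1)$, $K-K^H=O_P(\lambda_1(n))$ and $K/K^H=O_P(1)$. By Lemma 1(c), both $\Lambda^{-1}(K)/n$ and $\Lambda^{-1}(K^H)/n$ are tight in $(0,\infty)$.

Take $\varphi=\mathbf 1\{\cdot\le y\}$, with $y=1$ under (P) and $y=1/2$ under (L), and call a block small if $\varphi_n$ equals one at its size. The fraction $p_n$ of small blocks in $\Psi_n$ tends in probability to $\langle\varphi,1\rangle\in(0,1)$, and $\langle\varphi,\xi\rangle\le\langle\varphi,1\rangle$. For a partition $\pi$ with $k$ blocks, let
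$$A(\pi)=\sum_j\varphi_n(n_j)-\mu_n^\varphi(\Lambda^{-1}(k)).$$
The proof of Lemma 5 shows that $A(\Psi_n)=O_P(\sqrt{\Lambda_n})$.

The number of small blocks of $\Psi_n^H$ is at most the number of colours that are used by a small block of $\Psi_n$ and by no block that is not small. By the argument for (20), the latter number is $H\{\mathrm e^{-a(1-p_n)}-\mathrm e^{-a}\}+O_P(\sqrt{\Lambda_n})$. By Lemma 1(d),
$$\mu_n^\varphi(\Lambda^{-1}(K))-\mu_n^\varphi(\Lambda^{-1}(K^H))\le\{p_n+o_P(1)\}(K-K^H).$$
Combining these estimates with (20),
$$\begin{aligned}A(\Psi_n^H)-A(\Psi_n)&\le H\{\mathrm e^{-a(1-p_n)}-p_n-(1-p_n)\mathrm e^{-a}\}+o_P(Ha^2)\\&\le-\{\tfrac12p_n(1-p_n)\mathrm e^{-a}+o_P(1)\}Ha^2 .\end{aligned}$$
The last step uses the fact that $\mathrm e^{-x}$ has second derivative at least $\mathrm e^{-a}$ on $[0,a]$. Thus $A(\Psi_n^H)/\sqrt{\Lambda_n}\to-\infty$ in probability. This proves (3) for both theorems.

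The two limits in Corollary 1 follow from (3) by dominated convergence. So does the last formula of Theorem 2, using the stable moments $\mathbb ET^{-r}=\Gamma(1+r/\sigma)/\Gamma(1+r)$ for $r>-\sigma$.

The denominator in (3) is of order $\min\{1,\varepsilon_n\}$, which gives the two-sided bound of Corollary 1 for all large $n$. For each of the finitely many remaining $n\ge2$, we have $\mathbb P(K_2=2)/H\le D_{n,H}\le n^2/H$. The lower bound comes from the event that the first two observations share a block, and the upper bound from (9). ∎

### A.9 Proof of Proposition 1

Let
$$\rho=(\log4)\sum_{j\ge1}16^j\,\mathbf 1_{[4^{-j},\,4^{-j}+16^{-j}]}.$$
Then $\nu(s,\infty)=c\log(1/s)+O(1)$ as $s\downarrow0$, so $\Lambda(t)\sim c\log t$. Since $\mathbb P(U\le n^2)\to1$, we have $K_n=O_P(\log n)$.

Call a block medium if its size lies in $[n^{0.7},n^{0.9}]$. Let $\mathcal A_n$ be the set of partitions in which, for every two medium blocks, the base-4 logarithm of the ratio of their sizes is within $n^{-0.05}$ of an integer.

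Given the jumps, the count $n_i$ of jump $i$ is binomial with mean $ns_i/T$, and the variances sum to at most $n$. By Chebyshev's inequality, $\max_i|n_i-ns_i/T|\le n^{0.6}$ with probability tending to one. Uniformly over the medium blocks of $\Psi_n$, it follows that $s_i=O_P(n^{-0.1})$ and that $\log_4(n_iT/n)$ is within $O_P(n^{-0.1})$ of an integer. Hence $\mathbb P(\Psi_n\in\mathcal A_n)\to1$.

The number of jumps in $[n^{-0.2},n^{-0.18}]$ is Poisson with mean of order $\log n$. With probability tending to one, they all produce medium blocks. Colour these blocks first, one at a time. Since $H\ll\log^2n$, some colour is repeated with probability tending to one. Since $K_n/H\to0$ in probability, two further events have probability tending to one: the first repeated colour is given to no third block of $\Psi_n$, and the first block shares its colour with no other.

Let $n_1\ge n_2$ be the sizes of the merged pair, and let $n_3$ be the size of the first block. With probability tending to one, the merged block is medium and
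$$\tfrac14n^{-0.02}\le\log_4\frac{n_1+n_2}{n_1}\le\tfrac12 .$$
On $\{\Psi_n\in\mathcal A_n\}$, the number $\log_4\{(n_1+n_2)/n_3\}$ is then at distance at least $n^{-0.02}/4-n^{-0.05}$ from the integers. For large $n$ this exceeds $n^{-0.05}$. Therefore $\mathbb P(\Psi_n^H\in\mathcal A_n)\to0$, and $D_{n,H}\to1$. ∎
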